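# On the Convergence of Temporal–Difference Learning in the Presence of Spurious Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal–difference learning (TD) with exploration possesses stationary points, but there can be several, and a stable one can yield the worst policy even when the basis functions represent the optimal value function exactly. We show that the stochastic algorithm can do much better than the differential equation that it approximates. Suppose that the optimal value function lies in the span of otherwise arbitrary basis functions. Under standard exploration conditions, TD with full backups then converges to it almost surely, from every initial condition, for every constant step size below an explicit bound. The same holds for Q–learning in deterministic problems. Diminishing step sizes succeed above a threshold of order $1/\log t$ and can fail below it. When the representation is only approximate, we bound the asymptotic error by a multiple of the best achievable error, and we identify the fixed point that is selected when this error is small. The results tolerate small noise in the backups, and we show that large noise can reverse the selection.

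Key Words: Dynamic programming, reinforcement learning, temporal–difference learning, Q–learning, stochastic approximation.

# 1 Introduction

Temporal–difference learning (Ref. [1]) fits a linear combination of basis functions to a value function while a single trajectory is simulated. For a fixed policy, the weights converge, and the error of the limit is within a constant factor of the best achievable (Ref. [2]). In a control problem, the policy changes with the weights, and so does the distribution of the states at which updates are made. De Farias and Van Roy (Ref. [3]) proved that, with Boltzmann exploration, the associated ordinary differential equation (ODE) has a stationary point. They showed that it can have more than one, and they asked whether the algorithm converges and how good its fixed points are.

Several versions of the algorithm are now known to remain bounded (Refs. [4]-[6]). Convergence has been proved when the policy depends weakly on the weights or a restrictive covariance inequality holds (Refs. [7]-[9]), and, for modified algorithms, when the span is closed under the dynamic programming operator (Ref. [10]). There are error bounds for state aggregation (Ref. [11]) and local results for a reweighted fitted iteration (Ref. [12]). For general basis functions, the evidence has been negative. Gopalan and Thoppe (Ref. [13]) and Mehta and Meyn (Ref. [14]) exhibit spurious limits of Q–learning (Ref. [15]) even when the span contains the optimal value function. The latter authors conclude that convergence requires much more structure.

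In this paper, we show that no more structure is required if the backups are free of noise and the step sizes do not decay too fast. The proof rests on two facts. First, at every weight vector there is a policy under which the updates move toward the optimal weights. The algorithm does not know this policy, but exploration occasionally imitates it. Second, the updates all vanish at the optimal weights, so the fluctuations that expel the iterates from a spurious attractor die out near the right one. To our knowledge, this gives the first global convergence theorem for these recursions in which the only approximation hypothesis is that the span contains the optimal value function. It follows from a moment bound, Theorem 5.1, that also covers approximation error.

Logarithmic schedules are familiar from annealing (Refs. [16, 17]), and noise that vanishes at a global minimum has been exploited for stochastic gradient descent (Ref. [18]). Here there is no objective function and no injected noise, so the existence of an escape route has to be derived from Bellman's equation. We do not claim efficiency: the escape time can be exponential in the inverse step size. Specially designed algorithms learn with few mistakes in deterministic problems (Ref. [19]), while the general problem is computationally hard (Ref. [20]).

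# 2 TD and Q–Learning with Exploration

Consider a Markov decision process with a finite state space $\mathcal S$, action sets $\mathcal A_x$ of size at most $m$, rewards $g_a(x)$, transition probabilities $P_a(x,y)$, and a discount factor $\alpha\in(0,1)$. We write $P_a(x)$ for the row vector $P_a(x,\cdot)$ and $\|\cdot\|$ for the Euclidean norm.

Fix a temperature $\delta\ge0$. For $\delta>0$ and a vector $q$ indexed by actions, let

$$M(q)=\delta\log\sum_a e^{q(a)/\delta},\qquad \mu(q)(a)=e^{(q(a)-M(q))/\delta}.$$

For $\delta=0$, let $M(q)=\max_a q(a)$, and let $\mu(q)$ be a distribution on the maximizers, given by a fixed tie–breaking rule. In both cases, $M$ is convex and nonexpansive in the maximum norm, $M(q)\ge\max_a q(a)$, and $\mu(q)$ is a subgradient of $M$ at $q$. Bellman's equation

$$J^*(x)=M(Q^*(x,\cdot)),\qquad Q^*(x,a)=g_a(x)+\alpha P_a(x)J^*$$

has a unique solution. For $\delta=0$, $J^*$ is the usual optimal value function. For $\delta>0$, it is the entropy–regularized one, which differs from the usual one by at most $\delta\log m/(1-\alpha)$.

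We study two recursions of the form

$$r_{t+1}=r_t+\gamma_t\,\phi(z_t)\,d_t, \tag{1}$$

with deterministic step sizes $\gamma_t>0$ and feature vectors $\phi(z)\in\Re^K$. Let $\Phi$ be the matrix with rows $\phi'(z)$.

**TD with full backups.** Here $z_t=x_t$, the function to be approximated is $F^*=J^*$, and

$$Q_r(x,a)=g_a(x)+\alpha P_a(x)\Phi r,\qquad d_t=M(Q_{r_t}(x_t,\cdot))-\phi'(x_t)r_t .$$

**Q–learning.** Here $z_t=(x_t,a_t)$, the function to be approximated is $F^*=Q^*$, and

$$Q_r=\Phi r,\qquad d_t=g_t+\alpha M(Q_{r_t}(x_{t+1},\cdot))-Q_{r_t}(x_t,a_t).$$

The observed reward $g_t$ has mean $g_{a_t}(x_t)$. The pair $(g_t,x_{t+1})$ is drawn from a finitely supported law that depends only on $z_t$.

In both recursions, $x_{t+1}$ has law $P_{a_t}(x_t,\cdot)$, and the action $a_t$ is drawn from

$$(1-\eta)\,\mu(Q_{r_t}(x_t,\cdot))+\eta\,\mathrm{Unif}(\mathcal A_{x_t}). \tag{2}$$

The case $\delta=0$ is $\eta$–greedy exploration, and the case $\eta=0$ is the Boltzmann rule of Ref. [3]. Our first recursion differs from the one in Ref. [3] in its target. It backs up the numbers $Q_{r_t}(x_t,a)$, which have already been computed to select the action, in place of a sampled transition (cf. Ref. [21]). It also combines them through $M$, in place of a Boltzmann average (cf. Ref. [22]).

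The following assumption is in force throughout.

**Assumption 2.1** *We have $0\le\eta<1-\alpha^2$, $\eta+\delta>0$, and $\|\phi(z)\|\le1$ for all $z$. There is an integer $N$ such that*

$$\mathrm E\sum_{t=1}^N\phi(z_t)\phi'(z_t)\succeq I$$

*for every $z_0$, whenever each action is drawn from a distribution $(1-\eta)\nu+\eta\,\mathrm{Unif}$, where $\nu$ may depend arbitrarily on the past.*

An upper bound on $\eta$ also appears in the stability results of Refs. [5, 6]. For linearly independent basis functions, $N$ exists in each of two cases:

1. $\eta>0$ and the process is communicating, meaning that each state can be reached from each other state under some policy.
2. The first recursion is used and every stationary policy is irreducible, as assumed in Ref. [3].

Indeed, in both cases each $z$ is visited within $|\mathcal S|+1$ steps with a probability bounded away from zero. In the first case, exploration follows a path to $z$ with such a probability. In the second, start with $\{z\}$ and repeatedly add the states from which every action can enter the current set. This exhausts $\mathcal S$, since any remaining states would be closed under some policy.

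We now define the quantities that enter the results. Let

$$\lambda=\frac14\Big(1-\frac{\alpha^2}{1-\eta}\Big),\qquad \bar\gamma=\frac{\sqrt\lambda}{2},\qquad \epsilon=\min_r\|\Phi r-F^*\|_\infty ,$$

and let $r^*$ attain the minimum. Both $\lambda$ and $\bar\gamma$ lie in $(0,1/4)$. Note that $\|\Phi r-F^*\|_\infty\le\|r-r^*\|+\epsilon$.

For Q–learning, let $\sigma$ be the largest possible value of $|g_t+\alpha J^*(x_{t+1})-Q^*(x_t,a_t)|$, which is zero in deterministic problems. For TD with full backups, let $\sigma=0$, however random the transitions are.

We call $J^*(x)-Q^*(x,a)\ge0$ the *gap* of $(x,a)$. If $\delta=0$, let $\rho>0$ be such that every nonzero gap is at least $4\rho$. If $\delta>0$, let $\rho=\delta\lambda/2$. Finally, let $G$ be an upper bound on $\rho$, on $4\epsilon+\sigma$, and on all gaps. Since $\epsilon\le\|F^*\|_\infty$, one can choose $G$ from $\alpha,\delta,m,\rho$ and a bound on the rewards.

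# 3 On the Failure of Rapidly Decreasing Step Sizes

We begin with two examples in which $\epsilon=\sigma=0$ and the ODE nevertheless has a spurious attractor, as in Refs. [13, 14]. In both, $\alpha=0.9$, $\eta=0.1$, $\delta=0$, and $K=1$.

**Example 3.1** *Consider TD with full backups on states 1 and 2. At state 1, one can stay, with reward $-1$, or move to state 2, with reward $0$. State 2 leads to state 1, with reward $0$. Let $\Phi=[1/2\ \ 1]'$. Then $J^*=0$ and $r^*=0$.*

*Staying is greedy when $r<-20/9$. In this range, an update adds $\gamma_t(-0.5-0.025r)$ at state 1 and $-0.55\gamma_t r$ at state 2. A visit to state 1 is followed by a visit to state 2 with probability $0.05$. The ODE therefore has a stable stationary point at $r=-200/21$.*

**Example 3.2** *Consider Q–learning with a single state, labeled 1. A good action has reward $1$ and feature $1$. A bad action has reward $-1$ and feature $0.8$. Ties are broken in favor of the good action. Then $Q^*=[10\ \ 8]'$ and $r^*=10$.*

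*The bad action is greedy when $r<0$. In this range, an update adds $\gamma_t(-0.8-0.064r)$ with probability $0.95$ and $\gamma_t(1-0.28r)$ with probability $0.05$. The mean update direction is*

$$s(r)=\begin{cases}-0.71-0.0748\,r,& r<0,\\ 0.91-0.091\,r,& r\ge0,\end{cases}$$

*so the ODE has a stable stationary point near $-9.49$.*

With conventional step sizes, these points can trap the iterates permanently.

**Theorem 3.1** *In either example, let $x_0=1$ and $r_0=-8$, and let the step sizes be nonincreasing with $\gamma_0\le1/4$. Then*

$$\Pr\Big(\max_{s\le t}r_s>-4\Big)\le\sum_{j<t}e^{-1/(200\gamma_j)} .$$

*If $\limsup_t\gamma_t\log t<1/200$, then with positive probability the greedy policy is the worst policy at all times.*

**Proof:** Let $y_n$ be the weight at the $n$th return to state 1, with $y_0=r_0$, and let $\hat\gamma_n\le\gamma_n$ be the step size at that time. If $y_n\in[-8,-4]$, then $|y_{n+1}-y_n|\le5\hat\gamma_n$, and the conditional mean of $y_{n+1}-y_n$ is at most $-0.075\hat\gamma_n$. Indeed, the coefficient is at most $-0.3+0.05\cdot0.55\cdot8.1$ in Example 3.1 and at most $s(-8)=-0.1116$ in Example 3.2. Each update map is increasing on $(-\infty,-4]$. Hence $y_n\le-8$ implies $y_{n+1}\le-6$, and $r_t$ can first exceed $-4$ only at a return to state 1.

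To exceed $-4$, the sequence must have $y_{j+1}\in(-8,-6]$ for some $j$ and then leave $(-8,-4]$ upward. Let $\zeta=1/(400\gamma_j)$. For $n>j$ and $y_n\in(-8,-4]$, the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, bounds the conditional mean of $e^{\zeta(y_{n+1}-y_n)}$ by

$$1-0.075\,\zeta\hat\gamma_n+25\,\zeta^2\hat\gamma_n^2\le1 .$$

By optional stopping, the crossing has probability at most $e^{-2\zeta}$. A union bound over $j$ gives the first claim.

Under the last hypothesis, the series converges. Choose $j_0$ so that its tail from $j_0$ is less than one. With positive probability the first $j_0$ actions are greedy, which keeps the weight at or below $-8$. Conditionally on this event, only the terms $j\ge j_0$ enter the union bound. **q.e.d.**

The second claim covers every square–summable schedule of the kind considered. For a constant step size $\gamma$, the first claim says that escape takes a time exponential in $1/\gamma$. We will show that escape does occur, in every problem with $\epsilon=\sigma=0$.

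# 4 Exploration as a Source of Descent

For a single policy, TD makes progress because the successor states that determine its target are also the states at which it next updates. The following lemma extends this property to control problems, by letting the policy depend on both $r$ and $r^*$.

Fix a state $x$ and a weight vector $r$, and write $q=Q_r(x,\cdot)$ and $q^*=Q_{r^*}(x,\cdot)$. In both recursions,

$$\|q-q^*\|_\infty\le\|r-r^*\|,\qquad \|q^*-Q^*(x,\cdot)\|_\infty\le\epsilon .$$

**Definition 4.1** *A distribution $\nu$ on $\mathcal A_x$ is a witness with slack $\beta$ if*

$$|M(q)-M(q^*)|\le\sum_a\nu(a)\,|q(a)-q^*(a)|+\beta .$$

**Lemma 4.1** *(a) Let $\nu^\circ=\mu(q)$ if $M(q)\ge M(q^*)$, and $\nu^\circ=\mu(q^*)$ otherwise. Then $\nu^\circ$ is a witness with slack $0$.*

*(b) The distribution $\mu(q)$ is a witness with slack $G+2\epsilon$.*

*(c) If $\|r-r^*\|\le\rho$ and $\epsilon<\rho$, then $\mu(q)\ge(1-\lambda)\nu$ for some witness $\nu$ with slack $2\epsilon$. If also $\delta=0$, every maximizer of $q$ is an optimal action.*

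**Proof:** The subgradient inequality gives

$$\mu(q^*)'(q-q^*)\le M(q)-M(q^*)\le\mu(q)'(q-q^*), \tag{3}$$

and (a) follows. Since $M(q)\ge\mu(q)'q$, we also have

$$M(q)-M(q^*)\ge\mu(q)'(q-q^*)-2\epsilon-\sum_a\mu(q)(a)\big(J^*(x)-Q^*(x,a)\big). \tag{4}$$

Together with the upper bound in (3), this proves (b).

For (c), suppose first that $\delta=0$. Since $\|q-Q^*(x,\cdot)\|_\infty<2\rho$, every maximizer of $q$ has a gap smaller than $4\rho$, hence equal to zero. The sum in (4) vanishes, and we take $\nu=\mu(q)$. If $\delta>0$, the formula for $\mu$ gives

$$\mu(q)\ge e^{-2\|r-r^*\|/\delta}\,\nu^\circ . \tag{5}$$

The factor is at least $e^{-\lambda}\ge1-\lambda$, and we take $\nu=\nu^\circ$. **q.e.d.**

We define the *guided process* by replacing $\mu(q)$ with $\nu^\circ$ in (2) and keeping the update (1). It depends on $r^*$ and serves only as a tool of analysis.

Let $\mathcal F_t$ be the history up to and including $z_t$, and let

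$$v_t=r_t-r^*,\qquad u_t=\phi'(z_t)v_t,\qquad W_t=\|v_t\|^2-\gamma_tu_t^2 .$$

Then $(1-\gamma_t)\|v_t\|^2\le W_t\le\|v_t\|^2$. Each transition from $z_t$ to $z_{t+1}$ involves exactly one draw of an action, namely $a_t$ for TD and $a_{t+1}$ for Q–learning. A witness for that draw refers to the state and weights with which it is made.

The next lemma uses a telescoping argument along the trajectory, in the spirit of Ref. [23]. It needs no continuity of the policy.

**Lemma 4.2** *Let $\gamma\le\bar\gamma$ and $\gamma_t,\gamma_{t+1}\in[(1-\lambda)\gamma,\gamma]$. Suppose that the action in the transition from $z_t$ to $z_{t+1}$ is drawn from a distribution that dominates $(1-\eta)(1-\lambda)\nu$, where $\nu$ is a witness with slack $\beta$. Then, for any $b\ge\beta+2\epsilon+\sigma$,*

$$\mathrm E[W_{t+1}|\mathcal F_t]\le W_t-\frac{\gamma\lambda}{2}\,\mathrm E[u_{t+1}^2+d_t^2\,|\,\mathcal F_t]+\frac{2\gamma b^2}{\lambda}.$$

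**Proof:** Let $\mathcal G$ be the history just before the draw. Both $d_t$ and $r_{t+1}$ are $\mathcal G$–measurable. Let $d_t^*$ be the temporal difference computed on the same transition with $r^*$ in place of $r_t$. By Bellman's equation, $|d_t^*|\le2\epsilon+\sigma$.

For TD, take $q=Q_{r_t}(x_t,\cdot)$. Then $u_t+d_t-d_t^*=M(q)-M(q^*)$, and

$$|q(a)-q^*(a)|=\alpha|P_a(x_t)\Phi v_t|\le\alpha\,\mathrm E\big[|u_{t+1}|\ \big|\ \mathcal G,a\big]+\gamma_t|d_t| .$$

For Q–learning, take $q=Q_{r_{t+1}}(x_{t+1},\cdot)$. Then

$$u_t+d_t-d_t^*=\alpha\big(M(Q_{r_t}(x_{t+1},\cdot))-M(q^*)\big),$$

which is within $\gamma_t|d_t|$ of $\alpha(M(q)-M(q^*))$. Moreover, $q(a)-q^*(a)$ is the value of $u_{t+1}$ when $a$ is drawn.

In both cases, the witness property yields

$$|u_t+d_t|\le\alpha\sum_a\nu(a)\,\mathrm E\big[|u_{t+1}|\ \big|\ \mathcal G,a\big]+\gamma_t|d_t|+b .$$

By Jensen's inequality and the domination hypothesis, the square of the first term on the right is at most

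$$\frac{\alpha^2}{(1-\eta)(1-\lambda)}\,\mathrm E[u_{t+1}^2|\mathcal G]\le(1-\lambda)^3\,\mathrm E[u_{t+1}^2|\mathcal G],$$

because $\alpha^2/(1-\eta)=1-4\lambda\le(1-\lambda)^4$. Using $(A+B)^2\le A^2/(1-\lambda)+B^2/\lambda$, we obtain

$$(u_t+d_t)^2\le(1-\lambda)^2\,\mathrm E[u_{t+1}^2|\mathcal G]+\frac{2\gamma_t^2d_t^2+2b^2}{\lambda}.$$

On the other hand, (1) gives

$$\|v_{t+1}\|^2\le\|v_t\|^2+2\gamma_tu_td_t+\gamma_t^2d_t^2=W_t+\gamma_t(u_t+d_t)^2-\gamma_t(1-\gamma_t)d_t^2 .$$

It follows that

$$\begin{aligned}\mathrm E[W_{t+1}|\mathcal G]\le W_t&-\big(\gamma_{t+1}-(1-\lambda)^2\gamma_t\big)\,\mathrm E[u_{t+1}^2|\mathcal G]\\&-\gamma_t\big(1-\gamma_t-2\gamma_t^2/\lambda\big)d_t^2+2\gamma_tb^2/\lambda .\end{aligned}$$

Since $\gamma_t\le\bar\gamma$, we have $1-\gamma_t-2\gamma_t^2/\lambda\ge1/4\ge\lambda$. Both subtracted terms therefore have coefficients of at least $(1-\lambda)\lambda\gamma\ge\lambda\gamma/2$. **q.e.d.**

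Over $N$ steps, this decrease becomes a contraction. Let $L=16N^3/\lambda^2$.

**Lemma 4.3** *Suppose that, for the actual or the guided process, the hypotheses of Lemma 4.2 hold at times $t,\dots,t+N-1$ with the same $\gamma$ and $b$. If $W_t\ge Lb^2$, then*

$$\mathrm E[W_{t+N}|\mathcal F_t]\le\Big(1-\frac{\gamma\lambda}{8N^2}\Big)W_t .$$

**Proof:** For $t<s\le t+N$, we have $|\phi'(z_s)v_t|\le|u_s|+\gamma\sum_{j=t}^{t+N-1}|d_j|$. By Assumption 2.1 and the Cauchy–Schwarz inequality,

$$W_t\le\|v_t\|^2\le\mathrm E\Big[\sum_{s=t+1}^{t+N}(\phi'(z_s)v_t)^2\Big|\mathcal F_t\Big]\le2N^2\,\mathrm E\Big[\sum_{j=t}^{t+N-1}(u_{j+1}^2+d_j^2)\Big|\mathcal F_t\Big].$$

Summing the inequalities of Lemma 4.2 gives

$$\mathrm E[W_{t+N}|\mathcal F_t]\le\Big(1-\frac{\gamma\lambda}{4N^2}\Big)W_t+\frac{2\gamma Nb^2}{\lambda}.$$

The last term is at most $\gamma\lambda W_t/(8N^2)$. **q.e.d.**

# 5 Global Convergence

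The following two theorems are our main results. They apply to both recursions and to all initial conditions.

**Theorem 5.1** *There are constants $c,C>0$, depending only on $\alpha,\eta,\delta,m,N,\rho$, and $G$, with the following property. If $\gamma\le\bar\gamma$ and all step sizes lie in $[(1-\lambda)\gamma,\gamma]$, then for all $t$,*

$$\mathrm E\|r_t-r^*\|^{c/\gamma}\le e^{C/\gamma}\Big[\exp\big(-t\,e^{-C/\gamma}\big)\,\|r_0-r^*\|^{c/\gamma}+(\epsilon+\sigma)^{c/\gamma}\Big].$$

*One can take $c=\lambda/(4096N^4)$. If $\eta>0$, then $C$ is bounded by a polynomial in $N$, $1/\lambda$, $\log(m/\eta)$, and $\log(G/\rho)$.*

The order of the moment grows as the step size shrinks, and this offsets the factor $e^{C/\gamma}$. By Markov's inequality, for every $\xi>0$,

$$\limsup_{t\to\infty}\Pr\big(\|r_t-r^*\|>\xi\big)\le\Big(\frac{e^{C/c}(\epsilon+\sigma)}{\xi}\Big)^{c/\gamma}. \tag{6}$$

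Thus the approximation factor $e^{C/c}$ does not depend on $\gamma$.

We call a schedule *slow* if it is nonincreasing, $\gamma_t\le\bar\gamma$ for large $t$, $\gamma_{2t}/\gamma_t\to1$, and $\liminf_t\gamma_t\log t>2C$.

**Theorem 5.2** *(a) If $\epsilon=\sigma=0$ and $\gamma_t\equiv\gamma\le\bar\gamma$, then almost surely $\Phi r_t\to F^*$ at a geometric rate.*

*(b) If $\epsilon=\sigma=0$ and the schedule is slow, then almost surely $\Phi r_t\to F^*$.*

*(c) If the schedule is slow and $\Gamma=\limsup_t\gamma_t\log t$ is finite, then almost surely*

$$\limsup_{t\to\infty}\|r_t-r^*\|\le e^{(C+2\Gamma)/c}\,(\epsilon+\sigma).$$

The schedule $\gamma_t=(\log(t+2))^{-1/2}$ is slow for every problem, so part (b) requires no tuning. By Theorem 3.1, the order $1/\log t$ in the definition of a slow schedule cannot be lowered for either recursion.

## 5.1 A Preliminary Lemma

The lemmas of Section 4 give an inward drift near $r^*$ and far from it. In between, they give only a chance of moving inward. The next lemma shows that this suffices. It is a variant of the exponential drift method of Ref. [24].

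**Lemma 5.1** *Let $X_n$ be an adapted real process with $|X_{n+1}-X_n|\le1$ and a deterministic $X_0$. Let $I$ be a closed interval of length $\ell$, and let $\kappa\in(0,1]$, $\chi\in(0,1/2]$, and $\underline x\in\Re$. Suppose that, whenever $X_n\ge\underline x$, the following hold conditionally on the past:*

*(i) if $X_n\notin I$, the mean of $X_{n+1}-X_n$ is at most $-2\kappa$;*

*(ii) if $X_n\in I$, then $X_{n+1}-X_n\le-\kappa$ with probability at least $\chi$.*

*Let $k=\kappa^{-1}\log(2/\chi)$ and $\Lambda=e^{(\kappa+k)(\ell+2)}$. Then*

$$\mathrm E\,e^{\kappa X_n}\le\Lambda\,e^{-n\kappa/(k\Lambda)}\,e^{\kappa X_0}+3k\Lambda^2e^{\kappa\underline x}.$$

**Proof:** Note that $1/k\le\kappa$. Let $I^+$ be $I$ enlarged by one on each side. Let $h$ be the continuous function that equals $\kappa x$ to the left of $I^+$, has slope $-k$ on $I^+$, and has slope $\kappa$ to its right. Put $f(x)=\int_{-\infty}^xe^{h(y)}dy$. Then both $f'(x)$ and $\kappa f(x)$ lie in $[e^{\kappa x}/\Lambda,\ e^{\kappa x}]$.

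The slope of $h$ never exceeds $\kappa$. Hence, for $w$ of either sign,

$$f(x+w)-f(x)\le f'(x)\,\frac{e^{\kappa w}-1}{\kappa}. \tag{7}$$

For $|w|\le1$, the right side is at most $f'(x)(w+\kappa)$. In case (i), the mean increment of $f(X_n)$ is therefore at most $-\kappa f'(X_n)\le-f'(X_n)/k$.

For $x\in I$ and $|w|\le1$, we have exactly

$$f(x+w)-f(x)=f'(x)\,\frac{1-e^{-kw}}{k}. \tag{8}$$

In case (ii), the mean increment is therefore at most $f'(X_n)(1-\chi e^{k\kappa})/k=-f'(X_n)/k$.

If $X_n<\underline x$, the increment is at most $2f'(X_n)\le-f'(X_n)/k+3e^{\kappa\underline x}$. Since $f'\ge\kappa f/\Lambda$, the three cases give

$$\mathrm Ef(X_{n+1})\le\Big(1-\frac{\kappa}{k\Lambda}\Big)\mathrm Ef(X_n)+3e^{\kappa\underline x}.$$

Iterating and using $e^{\kappa x}/\Lambda\le\kappa f(x)\le e^{\kappa x}$ proves the claim. **q.e.d.**

## 5.2 Main Analysis

**Proof of Theorem 5.1:** We condition on $z_0$. Fix $b>0$ with $4\epsilon+\sigma\le b\le G$, and define

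$$U_t=W_t+Lb^2,\qquad X_n=\frac{\log U_{nN}}{16N\gamma},\qquad\kappa=\frac{\lambda}{512N^3}.$$

Let $\underline x$ be the value of $X$ that corresponds to $U=2Lb^2$. Let $I$ be the interval that corresponds to

$$\tfrac12\rho^2e^{-16N\gamma}\le U\le5LG^2 .$$

Its length is $\ell=1+\log(10LG^2/\rho^2)/(16N\gamma)$, which does not depend on $b$. We verify the hypotheses of Lemma 5.1.

*Increments.* Since $M$ is nonexpansive, $|d_t-d_t^*|\le2\|v_t\|$, and so $|d_t|\le2\|v_t\|+b$. Hence $Z_t=(\|v_t\|^2+Lb^2)^{1/2}$ satisfies $|Z_{t+1}-Z_t|\le3\gamma Z_t$. As $\gamma\le1/4$, this gives $|\log(Z_{t+1}/Z_t)|\le6\gamma$. Also, $U_t/Z_t^2\in[1-\gamma,1]$. Therefore, along every trajectory,

$$|\log U_s-\log U_t|\le12N\gamma+2\gamma\le16N\gamma\qquad(t\le s\le t+N). \tag{9}$$

In particular, $|X_{n+1}-X_n|\le1$.

Now let $t=nN$ and suppose that $X_n\ge\underline x$. Then $W_t\ge Lb^2$ and $W_t\ge U_t/2$. Whenever the conclusion of Lemma 4.3 holds, Jensen's inequality gives

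$$\mathrm E[X_{n+1}-X_n|\mathcal F_t]\le\frac{1}{16N\gamma}\log\Big(1-\frac{\gamma\lambda}{16N^2}\Big)\le-2\kappa . \tag{10}$$

*Above $I$.* Here $W_t>4LG^2\ge L(b+G)^2$. By Lemma 4.1(b), Lemma 4.3 applies to the actual process with $b+G$ in place of $b$. Thus (10) holds.

*Below $I$.* By (9), $U_s<\rho^2/2$ for all $t\le s\le t+N$. Hence $\|v_s\|^2\le\frac43U_s<\rho^2$ throughout the block, and $\epsilon\le b<\rho$. By Lemma 4.1(c), Lemma 4.3 applies to the actual process with $b$. Thus (10) holds.

*Within $I$.* Start the guided process from $(z_t,r_t)$. By Lemma 4.1(a), Lemma 4.3 applies to it with $b$, so (10) holds for the guided process. A random variable that is at least $-1$ and has mean at most $-2\kappa$ is at most $-\kappa$ with probability at least $\kappa$.

The increment $X_{n+1}-X_n$ is the same function of the trajectory for both processes, and their laws differ only in $N$ draws of actions. Suppose that, at each draw, the actual probability of every action is at least $p_0\in(0,1]$ times its guided probability. Then hypothesis (ii) holds with $\chi=\kappa p_0^N$. If $\eta>0$, we can take $p_0=\eta/m$. If $\eta=0$, then $\delta>0$, and (9) gives $\|v_s\|\le3\sqrt L\,Ge^{2N}$ throughout the block. By (5), we can then take $p_0=\exp(-6\sqrt L\,Ge^{2N}/\delta)$.

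*Conclusion.* Let $c=\kappa/(8N)$ and $p=c/\gamma$, so that $e^{\kappa X_n}=U_{nN}^{p/2}$. Lemma 5.1 yields

$$\mathrm E\,U_{nN}^{p/2}\le\Lambda e^{-n\kappa/(k\Lambda)}U_0^{p/2}+3k\Lambda^2(2L)^{p/2}b^p .$$

The number $k$ depends on neither $\gamma$ nor $b$, and

$$\log\Lambda\le\frac{2k}{\gamma}\Big(1+\log\frac{10LG^2}{\rho^2}\Big).$$

For an arbitrary $t$, take $n=\lfloor t/N\rfloor\ge t/N-1$. By (9), $\|v_t\|^2\le\frac43e^{4N}U_{nN}$. Also, $U_0^{p/2}\le2^{p/2}(\|v_0\|^p+L^{p/2}b^p)$. Each prefactor, as well as $Nk\Lambda/\kappa$, is thus at most $e^{C'/\gamma}$ for a constant $C'$ of the stated kind. Take $b=4\epsilon+\sigma$ if this is positive, and let $b\downarrow0$ otherwise. Enlarging the constant gives the theorem. **q.e.d.**

## 5.3 Almost Sure Convergence

**Proof of Theorem 5.2:** For (a), Theorem 5.1 and Markov's inequality show that the events

$$\|v_t\|^{c/\gamma}>\exp(-te^{-C/\gamma}/2)$$

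have summable probabilities. The Borel–Cantelli lemma gives the claim.

Now consider a slow schedule. For large $t$, Lemmas 4.1(b) and 4.2 apply with $\gamma=\gamma_t$ and $b=2G$. They show that $\mathrm EW_{t+1}-\mathrm EW_t$ is bounded above, so $\mathrm E\|v_t\|^2=O(t)$. With $t'=\lceil t/2\rceil$, it follows that $\sum_t\Pr(\|v_{t'}\|>t^2)<\infty$.

Let $\gamma=\gamma_{t'}$. For large $t$, the step sizes from $t'$ to $t$ lie in $[(1-\lambda)\gamma,\gamma]$, and $e^{C/\gamma}\le\sqrt t$. We apply Theorem 5.1 from time $t'$, conditionally on $\mathcal F_{t'}$. For each fixed $\xi>0$, this gives

$$\Pr\big(\|v_t\|>\xi,\ \|v_{t'}\|\le t^2\big)\le\sqrt t\,\Big(\frac{t^2}{\xi}\Big)^{c/\gamma}e^{-\lfloor t/2\rfloor/\sqrt t}+e^{C/\gamma}\Big(\frac{\epsilon+\sigma}{\xi}\Big)^{c/\gamma}.$$

Since $1/\gamma=O(\log t)$, the first term is summable. If $\epsilon+\sigma=0$, the second term vanishes for every $\xi$, which proves (b) and this case of (c). Otherwise, take $\xi=e^{(C+2\Gamma)/c}(\epsilon+\sigma)$. The second term becomes $e^{-2\Gamma/\gamma}$, which is at most $t^{-3/2}$ for large $t$. The Borel–Cantelli lemma gives (c). **q.e.d.**

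# 6 Selection Among Fixed Points

The factor in Theorem 5.2(c) is large. Once $\epsilon+\sigma$ is below a threshold, however, the algorithm singles out one fixed point, whose error obeys a bound like that for a single policy.

Let $\delta=0$, and let $T$ be the dynamic programming operator on functions of $z$, so that $TF^*=F^*$.

**Theorem 6.1** *Let $\delta=0$, and let the process be communicating. Suppose that the schedule is slow, $\Gamma<\infty$, and $e^{(C+2\Gamma)/c}(\epsilon+\sigma)<\rho$. Then, almost surely, the greedy policy is optimal for all sufficiently large $t$.*

*Suppose also that the optimal policy is unique. Then $r_t$ converges in probability to a vector $r^\dagger$ that does not depend on the initial condition and satisfies*

$$\Phi r^\dagger=\Pi T\Phi r^\dagger,\qquad\|\Phi r^\dagger-F^*\|_\pi\le\Big(1-\frac{\alpha^2}{1-\eta}\Big)^{-1/2}\min_r\|\Phi r-F^*\|_\pi .$$

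*Here $\pi$ is the invariant distribution of $z_t$ under the policy (2) with weights $r^\dagger$, $\|\cdot\|_\pi$ is the $\pi$–weighted Euclidean norm, and $\Pi$ is the corresponding projection onto the span.*

**Proof:** The first claim follows from Theorem 5.2(c) and Lemma 4.1(c).

Let $\mu^*$ be the unique optimal policy. Let $P_*$ be its transition matrix for $z_t$, and let $T_*$ be its affine dynamic programming operator. For now, let $\pi$ be the invariant distribution of the irreducible chain generated by $(1-\eta)\mu^*+\eta\,\mathrm{Unif}$. Then $(1-\eta)\pi'P_*\le\pi'$. By Jensen's inequality, $T_*$ is a contraction in $\|\cdot\|_\pi$ with modulus $\theta=\alpha/\sqrt{1-\eta}<1$. Let $\Phi r^\dagger$ be the fixed point of $\Pi T_*$. As in Ref. [25], the Pythagorean theorem and $T_*F^*=F^*$ give

$$\|\Phi r^\dagger-F^*\|_\pi^2\le\theta^2\|\Phi r^\dagger-F^*\|_\pi^2+\|\Pi F^*-F^*\|_\pi^2 ,$$

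which is the error bound.

Consider an auxiliary process that, from time $t_0$ on, uses $\mu^*$ in place of the greedy action, both in $d_t$ and in (2). Let $w_t$ be its weight vector minus $r^\dagger$. Its update direction is affine in $w_t$, with steady–state mean $Aw_t$, where $A=\Phi'\mathrm{diag}(\pi)(\alpha P_*-I)\Phi$. We have $w'Aw\le-(1-\theta)\|\Phi w\|_\pi^2$.

Fix a block length $n$, and sum $n$ consecutive update directions with the weights frozen at time $t$. The conditional mean of this sum is $nAw_t+O(1+\|w_t\|)$. The constant does not depend on $n$, because Poisson's equation is solvable for a finite irreducible chain. Since $\gamma_t\to0$ and $\gamma_{t+n}/\gamma_t\to1$, the increment $w_{t+n}-w_t$ differs from $\gamma_t$ times the sum by $o(\gamma_t)(1+\|w_t\|)$. Hence there are $c_1,c_2>0$, independent of $n$, such that for large $t$,

$$\mathrm E\|w_{t+n}\|^2\le\big(1-\gamma_t(c_1n-c_2)\big)\mathrm E\|w_t\|^2+c_2\gamma_t .$$

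As $\sum_j\gamma_{t+jn}=\infty$, we obtain $\limsup_t\mathrm E\|w_t\|^2\le c_2/(c_1n-c_2)$ for all large $n$. Thus $w_t\to0$ in mean square.

The two processes can be coupled so that they agree if the greedy policy equals $\mu^*$ from time $t_0$ on. The probability of this event tends to one as $t_0\to\infty$, so $r_t\to r^\dagger$ in probability. By Theorem 5.2(c), $\|r^\dagger-r^*\|<\rho$. Hence $\mu^*$ is the greedy policy at $r^\dagger$, the distribution $\pi$ is the one in the statement, and $T_*\Phi r^\dagger=T\Phi r^\dagger$. **q.e.d.**

For a constant step size and $\delta=0$, (6) gives a similar conclusion. If $e^{C/c}(\epsilon+\sigma)<\rho$, the long–run probability of a suboptimal greedy policy is exponentially small in $1/\gamma$. The restriction on $\sigma$ cannot be removed. In the following example, noise that leaves the ODE unchanged reverses the selection. The mechanism resembles the "hot stove effect" of Ref. [26].

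**Example 6.1** *In Example 3.2, let the good action pay $1+\sigma$ or $1-\sigma$ with equal probabilities. The vector $Q^*$ and the mean direction $s(r)$ are unchanged. Let $\sigma$ be sufficiently large, and let $\gamma_t\equiv\gamma\le1/(\sigma+5)$. Then, for every $r_0$,*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr(\text{the good action is greedy at time }t)\le100\,\sigma^2e^{-2/(\gamma\sigma^2)} .$$

*This tends to zero as $\gamma\downarrow0$. With $\sigma=0$, the left side equals one for every $\gamma\le\bar\gamma$, by Theorem 5.2(a).*

**Proof:** Write $r_{t+1}=r_t+\gamma Y$ and condition on $r_t=r$. The good action has probability $p(r)=0.05$ for $r<0$ and $p(r)=0.95$ for $r\ge0$. For $|r|\le12$, we have $|Y|\le\sigma+5$ and $\mathrm EY^2=p(r)\sigma^2+O(1)$. Hence, uniformly in such $r$ and for $j\in\{4,-2\}$,

$$\frac{\sigma^2}{j}\,\mathrm E\big[e^{jY/\sigma^2}-1\big]=s(r)+\frac{j\,p(r)}{2}+O(1/\sigma). \tag{11}$$

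Let $h$ be continuous with $h(-8)=0$, with slope $4$ on $(-\infty,-1]$, slope $-2$ on $[-1,12]$, and slope $0$ thereafter. Then $h\ge2$ on $[0,\infty)$. Let $f(r)=\int_{-\infty}^re^{h(y)/(\gamma\sigma^2)}dy$. We bound the mean increment of $f(r_t)$, divided by $\gamma f'(r)$, in three ranges.

1. For $-8\le r<0$, the argument of (7) bounds it by (11) with $j=4$, which is at most $-0.0116+O(1/\sigma)$.
2. For $0\le r\le11$, as in (8), it equals (11) with $j=-2$, which is at most $-0.04+O(1/\sigma)$.
3. For $r>11$, the next iterate is positive and $f$ is concave on $[0,\infty)$, so it is at most $s(r)\le-0.091$.

For large $\sigma$, the mean increment is thus at most $-\gamma f'(r)/100$ whenever $r\ge-8$. For $r<-8$, monotonicity of the update maps bounds the increment by $f(-8+\gamma(\sigma+5))\le\gamma\sigma^2$. Summing over $t$ and using $f\ge0$ gives

$$\frac{\gamma}{100}\,e^{2/(\gamma\sigma^2)}\sum_{t<n}\Pr(r_t\ge0)\le f(r_0)+n\gamma\sigma^2 ,$$

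and the claim follows. **q.e.d.**

# 7 TD and its Differential Equation

Examples 3.2 and 6.1 share one ODE but show three different behaviors. Without reward noise, square–summable step sizes can trap the algorithm at the worst policy, while a constant step size gives almost sure convergence to $Q^*$. With large reward noise and a small constant step size, the worst policy is greedy almost all of the time. The stationary points of the ODE are therefore only candidates for the limit. Which one is reached depends on the step sizes and the noise, and with exact backups and an exact representation, slow schedules always reach the optimal one.

Our results do not cover the deterministic approximate value iteration of Ref. [3], which has no fluctuations to exploit, or the sampled TD recursion in the exact form given there. They also give only boundedness when $\epsilon+\sigma$ is large. Two questions seem to us the most important:

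1. For $\eta>0$, the approximation factor $e^{C/c}$ is exponential in a polynomial of $N$. What is its true worst–case order, and for which basis functions is it polynomial?
2. Above the threshold of Theorem 6.1, which attractor do full backups select, and how does its policy compare with those of the other fixed points?
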